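# Strong Gaussian Approximation of Scalar-on-Function Relative Error Regression under Quasi-Association

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of the relative error regression at a fixed point of a Hilbert space, for a stationary quasi-associated sample. We assume that the small ball function $\phi$ and the inverse conditional moments are Hölder continuous, that joint small ball probabilities satisfy the usual bound, that $Y^{-2}$ has a locally bounded conditional moment of order $p>2$, and that covariances decay at a sufficiently high polynomial rate. For $A>2/(p-2)$, we construct one Brownian sheet that approximates the stochastic error almost surely, simultaneously for all bandwidths with $(\log n)^A\le n\phi(h)\le n/\log n$. This gives the almost sure rate $\sqrt{\log\log n/(n\phi(h))}$. For $n\phi(h)\ge n^A$, an almost complete version gives the rate $\sqrt{\log n/(n\phi(h))}$, without the polynomial loss in the earlier bound. When the local variance and the small ball ratios converge, we find the exact constants in both rates. The results cover nearest neighbor and data-driven bandwidths, and the threshold $2/(p-2)$ cannot be lowered.

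**Keywords:** relative error regression; functional data; quasi-association; strong approximation; law of the iterated logarithm; complete convergence; kNN

**MSC:** 62R10; 62G08; 60F15; 60F17

## 1. Introduction

This paper deals with the prediction of a positive variable from a curve when errors are measured relative to the response. Kernel smoothing for this relative error regression (RE-regression) was studied by Jones et al. [1]. Mechab and Laksaci [2] treated associated vectors, and Demongeot et al. [3] treated independent curves. For quasi-associated Hilbertian data with exponentially decaying covariances and exponential inverse moments, Chikr Elmezouar et al. [4] state the bound

$$|\widetilde R_{h_n}(x)-R(x)|=O(h_n^\beta)+O_{a.co.}\Big(\sqrt{\frac{n^{\xi}\log n}{n\phi(h_n)}}\Big),\qquad \xi\in(0,1),\tag{1}$$

for one deterministic bandwidth sequence. Under the same type of dependence, Douge [5] proved asymptotic normality for the classical regression, and Bouzebda et al. [6] studied the $k$-nearest neighbor (kNN) method in the single index model. Recent upper bounds for other dependent functional data are due to Matsuoka and Torrent [7] and Bouka [8].

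More is known for independent finite-dimensional data. Hall [9] proved a law of the iterated logarithm for kernel density estimators, and Einmahl and Mason [10] gave Gaussian approximations of local empirical processes. Dony and Einmahl [11] obtained the iterated logarithm order at a fixed point, uniformly in the bandwidth; the exponent $2/(p-2)$ already appears in their work. For dependent data, strong approximations were established by Yu [12], Bulinski and Shashkin [13] and Dedecker et al. [14]. Their errors are powers of $n$, which can exceed the entire fluctuation of a sum over a small ball. Cattaneo et al. [15] couple finite-dimensional local polynomial estimators at a given sample size and bandwidth.

In this article, we replace the upper bound (1) by a Gaussian representation of the error, valid simultaneously in the sample size and the bandwidth. To our knowledge, no such representation was available under quasi-association. It removes the factor $n^\xi$, reduces $\log n$ to $\log\log n$ in the almost sure sense, and gives exact constants when the asymptotic variance exists. Polynomial covariance decay and finitely many moments suffice. Two of our conditions do not appear in the list of [4], and we discuss them in Section 3.

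The main difficulty is that quasi-association controls only Lipschitz functions, so it does not directly allow blocks of data to be replaced by independent ones. We show that this replacement is possible in total variation once a small Gaussian noise is added to the block sums. The proof uses Lindeberg's replacement scheme with a full Taylor series. We then apply Zaitsev's coupling [16], as Einmahl and Mason [10] and Berthet and Mason [17] do for independent data, and join the pieces in the manner of Berkes and Philipp [18].

Section 2 introduces the model and the estimators. Section 3 contains the conditions and the main results. Section 4 treats data-driven smoothing parameters, and Section 5 gives two examples that delimit the conditions. We conclude in Section 6. The lemmas are proved in Appendix A.

## 2. The RE-Regression Model and Its Estimators

Let $(X_i,Y_i)_{i\ge1}$ be strictly stationary in $\mathcal H\times(0,\infty)$, where $\mathcal H$ is a separable Hilbert space. Put $R_1(z)=\mathbb E[Y_1^{-1}|X_1=z]$ and $R_2(z)=\mathbb E[Y_1^{-2}|X_1=z]$. The conditional mean squared relative error at $x$ is minimized by $R(x)=R_1(x)/R_2(x)$.

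Fix $x\in\mathcal H$ and write
$$D_i=\|X_i-x\|,\quad \phi(h)=\mathbb P(D_1<h),\quad \phi^{-1}(w)=\inf\{h\ge 0:\phi(h)\ge w\},\quad K_i(h)=K(D_i/h).$$
The kernel and kNN estimators are
$$\widetilde R_h(x)=\frac{\sum_{i\le n}K_i(h)Y_i^{-1}}{\sum_{i\le n}K_i(h)Y_i^{-2}},\qquad \widehat R_k(x)=\widetilde R_{h_{n,k}}(x),$$
where $h_{n,k}$ is the $k$th smallest of $D_1,\dots,D_n$ and $0/0=0$.

Let $\lambda_r$ be the sum of the absolute covariances between the coordinates of $(X_1,Y_1)$ and those of $(X_{1+r},Y_{1+r})$, in a fixed orthonormal basis. We use quasi-association [19] only through the inequality
$$|\mathrm{Cov}(F,G)|\le \mathrm{Lip}(F)\,\mathrm{Lip}(G)\sum_{i\in I}\sum_{i'\in I'}\lambda_{|i-i'|}\tag{2}$$
(see [5], Lemma 3.1). Here $F$ and $G$ are bounded Lipschitz functions of the observations indexed by disjoint finite sets $I$ and $I'$, and the distance is the sum over the indices of the distances in $\mathcal H\times\mathbb R$.

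## 3. The Gaussian Approximation of the Kernel Estimator

Below, $C$ and $c$ are positive constants that may change from line to line. For some $h_0>0$, we assume:

**(H1)** $\phi(h)>0$ for $h>0$, and $\phi$ is Hölder continuous on $[0,h_0]$ with exponent $\kappa\in(0,1]$.

**(H2)** $0<R_2(x)<\infty$, and for some $\beta>0$, $|R_1(z)-R_1(x)|+|R_2(z)-R_2(x)|\le C\|z-x\|^\beta$ when $\|z-x\|<h_0$.

**(H3)** Inequality (2) holds, with $\lambda_r\le Cr^{-a}$.

**(H4)** $K\ge0$ is right-continuous, has bounded variation and vanishes on $[1,\infty)$. Moreover, $\mathbb EK_1(h)\ge c\,\phi(h)$ for $h\le h_0$.

**(H5)** For some $p>2$, $\mathbb E[Y_1^{-2p}|X_1]\le C$ on $\{D_1<h_0\}$.

**(H6)** For some $b\in(0,1]$, $\sup_{i\ne i'}\mathbb P(D_i<h,D_{i'}<h)\le C\phi(h)^{1+b}$ for $h\le h_0$.

*Comments on the conditions.* Conditions (H2), (H3), (H4) and (H6) are weaker forms of (D2), (D3), (D4) and (D6) in [4]. The other two do not follow from that list.

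The Hölder continuity in (H1) holds with $\kappa=1/2$ if one coordinate of $X_1$ has a bounded conditional density given the others. This includes every nonconstant Gaussian regressor. It cannot simply be omitted: Proposition 2 shows that the conditions of [4] alone do not imply consistency.

Condition (H5) replaces the exponential and joint moments in (D5). It is conditional on $X_1$, whereas the exponential moment in [4] is not. The variance calculation in [4], applied to the denominator, also uses a conditional bound, with $p=2$.

We treat two modes of convergence together.

| Mode | $\Theta_n$ | $L_n=\log\Theta_n$ | A statement holds *eventually* if |
|---|---|---|---|
| almost sure (a.s.) | $\log n$ | $\log\log n$ | almost surely, it holds for all large $n$ |
| almost complete (a.co.) | $n$ | $\log n$ | its failure probabilities are summable in $n$ |

For random quantities, $Z_n=O(z_n)$ means that $|Z_n|\le Cz_n$ eventually, for a nonrandom $C$. We write $o(z_n)$ if this holds for every $C>0$.

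By (H4), $K(t)=\int\mathbf 1\{t<\tau\}\,\mu(d\tau)$ for a finite signed measure $\mu$ on $(0,1]$. Define
$$\varepsilon_i=Y_i^{-1}-R(x)Y_i^{-2},\qquad \mathcal V(h)=\mathbb E[\varepsilon_1^2\mathbf 1\{D_1<h\}],\qquad B(h)=\frac{\mathbb E[K_1(h)\varepsilon_1]}{\mathbb E[K_1(h)Y_1^{-2}]},$$
$$\rho_n(h)=\sqrt{\frac{L_n}{n\phi(h)}},\qquad H_n=\Big\{h:\ \tfrac12\Theta_n^A\le n\phi(h)\le \frac{2n}{\log n}\Big\}.$$

**Theorem 1.** *Assume (H1)–(H6). Fix a mode and $A>2/(p-2)$, with $A<1$ in the a.co. mode. There are $a_0<\infty$ and $\delta\in(0,A/2)$, depending only on $(p,b,\kappa,A)$, such that the following holds if $a\ge a_0$. On an extension of the probability space, there is a standard Brownian sheet $W$ for which, uniformly in $h\in H_n$,*
$$\widetilde R_h(x)-R(x)=B(h)+G_n(h)+O\Big(\big((\log n)^{-\delta}+h^\beta\big)\rho_n(h)\Big),\tag{3}$$
*where*
$$G_n(h)=\frac{\int W(n,\mathcal V(\tau h))\,\mu(d\tau)}{n\,\mathbb E[K_1(h)Y_1^{-2}]}.$$
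*Moreover, $|B(h)|\le Ch^\beta$ for small $h$ and, uniformly in $h\in H_n$,*
$$|\widetilde R_h(x)-R(x)|=O\big(h^\beta+\rho_n(h)\big).\tag{4}$$

The values of $a_0$ and $\delta$ are given in Appendix A. To compare with (1), take the a.co. mode, $A=\xi$ and $p>2+2/\xi$. For large $n$, the set $H_n$ then contains the bandwidths allowed in [4], and (4) is (1) without the factor $n^\xi$.

**Proof of Theorem 1.** Put $U_i=\phi(D_i\wedge h_0)$. By (H1), $\mathbb P(U_i<w)=w$ for $w\le\phi(h_0)$. The intervals of constancy of $\phi$ carry no mass. Hence, almost surely, $D_i<h$ is equivalent to $U_i<\phi(h)$ for all $i$ and all $h\le h_0$.

Let $g(Y_i)$ be one of $1$, $Y_i^{-2}$, $\varepsilon_i$ and $|\varepsilon_i|$. For a set of times $I$ and an interval $J=[w,w')$, define
$$\eta_i(J)=g(Y_i)\mathbf 1\{U_i\in J\},\qquad S^g(I,J)=\sum_{i\in I}\big(\eta_i(J)-\mathbb E\eta_i(J)\big).$$
Write $S^g(t,w)=S^g((0,t],[0,w))$, and omit the superscript when $g(Y_i)=\varepsilon_i$. Let $v(w)=\mathbb E[\varepsilon_1^2\mathbf 1\{U_1<w\}]$. By (H5), $v$ is Lipschitz near $0$, and $\mathcal V=v\circ\phi$ there.

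We group the sample sizes into *levels* $n\in(N/2,N]$, where $N=2^j$. Let $A'$ be the midpoint of $2/(p-2)$ and $A$. A *scale* of level $j$ is a power $u$ of $1/2$ with
$$\Theta_N^{A'}/N\le u\le 8/j.$$
Events indexed by $j$ are *negligible* if their probabilities are $O(\Theta_N^{-1-c})$ for some $c>0$. In either mode, a statement that holds throughout level $j$ outside negligible events holds eventually.

Let $n$ be large and $h\in H_n$. The power $u$ of $1/2$ in $[\phi(h),2\phi(h))$ is a scale with $Nu\ge\Theta_N^A/4$, and
$$\sum_{i\le n}\big(K_i(h)g(Y_i)-\mathbb E[K_i(h)g(Y_i)]\big)=\int S^g(n,\phi(\tau h))\,\mu(d\tau).$$
Since $\sup H_n\to0$, conditions (H2) and (H4) give $\mathbb E[K_1(h)Y_1^{-2}]\asymp\phi(h)$ and $|B(h)|\le Ch^\beta$. By Lemmas 1 and 2 below,
$$\widetilde R_h(x)-R(x)=\frac{\sum_i K_i(h)\varepsilon_i}{\sum_i K_i(h)Y_i^{-2}}=\frac{B(h)+G_n(h)+O((\log n)^{-\delta}\rho_n(h))}{1+O(\rho_n(h))},$$
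and $G_n(h)=O(\rho_n(h))$. As $\rho_n(h)\le C(\log n)^{-\delta}$ on $H_n$, both (3) and (4) follow. □

**Lemma 1.** *Under the conditions of Theorem 1, the following holds outside negligible events, for every scale $u$, every $\vartheta>0$, and all intervals $I\subset(0,N]$ and $J$ with $|I|\le\vartheta N$ or $|J|\le\vartheta u$.*

*(i) If $J\subset[0,u)$, then $|S^g(I,J)|\le C(\vartheta^{1/5}+j^{-\delta})\sqrt{NuL_N}$.*

*(ii) If $J\subset[0,C_0u]$, with $C_0$ fixed, the increments of any given standard Brownian sheet satisfy $|W(I\times J)|\le C\vartheta^{1/5}\sqrt{NuL_N}$.*

**Lemma 2.** *Under the conditions of Theorem 1, there is a standard Brownian sheet $W$ such that, outside negligible events, every scale with $Nu\ge\Theta_N^A/4$ satisfies*
$$\max_{t\le N}\sup_{w\le u}|S(t,w)-W(t,v(w))|\le Cj^{-\delta}\sqrt{NuL_N}.$$

We turn to the kNN estimator. Let $\mathcal K_n$ be the set of integers in $[\Theta_n^A,\,n/\log n]$.

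**Theorem 2.** *Under the conditions of Theorem 1, uniformly in $k\in\mathcal K_n$, we have $n\phi(h_{n,k})/k=1+O(\sqrt{L_n/k})$, the representation (3) holds with $h=h_{n,k}$, and*
$$|\widehat R_k(x)-R(x)|=O\Big(\phi^{-1}(2k/n)^\beta+\sqrt{L_n/k}\Big).\tag{5}$$

**Proof of Theorem 2.** Lemma 1 with $g=1$ gives, eventually,
$$\sup_{w\le 2k/n}\big|\#\{i\le n:U_i<w\}-nw\big|\le C\sqrt{kL_n}\qquad(k\in\mathcal K_n).$$
Therefore the $k$th smallest $U_i$ lies between the two values $(k\pm2C\sqrt{kL_n})/n$, and it equals $\phi(h_{n,k})$. It follows that $h_{n,k}\in H_n$ and $h_{n,k}\le\phi^{-1}(2k/n)$. Theorem 1 now applies. □

The exact constants require one more condition.

**(H7)** As $h\to0$, $\mathcal V(h)/\phi(h)\to s^2$ with $s>0$, and $\phi(\tau h)/\phi(h)\to\zeta(\tau)$ for each $\tau\in(0,1]$.

The ratios $\mathbb EK_1(h)/\phi(h)$ and $\mathbb EK_1^2(h)/\phi(h)$ then converge to
$$\mu_1=\int\zeta\,d\mu,\qquad \mu_2=\iint\big(\zeta(\tau)\wedge\zeta(\tau')\big)\,\mu(d\tau)\mu(d\tau'),$$
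and $\mu_2\ge\mu_1^2>0$. Set
$$\sigma=\frac{s\sqrt{\mu_2}}{\mu_1R_2(x)},\qquad T_n(k)=\frac{\sqrt k}{\sigma}\big(\widetilde R_h(x)-R(x)-B(h)\big),$$
where $h=\phi^{-1}(k/n)$ for the kernel estimator and $h=h_{n,k}$ for the kNN estimator.

**Theorem 3.** *Assume (H7) and the conditions of Theorem 1, and let $k_n^-\le k_n^+$ belong to $\mathcal K_n$. The following statements hold for both estimators.*

*(a) In the a.s. mode, suppose that $k_n^\pm$ are nondecreasing, that $k_{2n}^\pm\le Ck_n^\pm$, and that*
$$\frac{\log(1+\log(k_n^+/k_n^-))}{\log\log n}\to c_*.$$
*Then*
$$\limsup_{n\to\infty}\ \max_{k_n^-\le k\le k_n^+}\frac{|T_n(k)|}{\sqrt{2\log\log n}}=\sqrt{1+c_*}\qquad\text{a.s.}$$

*(b) In the a.co. mode, the series*
$$\sum_n\mathbb P\Big(\max_{k_n^-\le k\le k_n^+}|T_n(k)|>\theta\sqrt{2\log n}\Big)$$
*converges for $\theta>1$ and diverges for $\theta<1$.*

A single sequence has $c_*=0$, and the whole of $\mathcal K_n$ has $c_*=1$. The form of the constant in (a) is that of Csáki's law for the normalized empirical distribution function [20].

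**Proof of Theorem 3.** The process $W_0(t,w)=W(t,s^2w)/s$ is a standard sheet. Define the standard normal variables
$$\Xi(t,w)=(\mu_2tw)^{-1/2}\int W_0(t,w\zeta(\tau))\,\mu(d\tau).$$
For both estimators, $n\phi(h)/k=1+o(1)$ uniformly in $k\in\mathcal K_n$. Thus $n\mathbb E[K_1(h)Y_1^{-2}]$, evaluated at the chosen $h$, equals $k\mu_1R_2(x)(1+o(1))$. By Lemma 1(ii), replacing $\mathcal V(\tau h)$ by $s^2\zeta(\tau)k/n$ changes the numerator of $G_n(h)$ by at most
$$C\sqrt{kL_n}\int\Big|\frac nk\mathcal V(\tau h)-s^2\zeta(\tau)\Big|^{1/5}|\mu|(d\tau).$$
The integral is $o(1)$ uniformly in $k$, by (H7), dominated convergence and $\sup H_n\to0$. Hence (3) gives
$$\max_{k\in\mathcal K_n}|T_n(k)-\Xi(n,k/n)|=o(\sqrt{L_n}),$$
and the theorem reduces to the next lemma. □

**Lemma 3.** *Statements (a) and (b) hold with $\Xi(n,k/n)$ in place of $T_n(k)$.*

The representation also yields the limit law asked for in [4]. Work in the a.s. mode under (H7), and let $h_n\in H_n$ be deterministic with $h_n^\beta\sqrt{\log\log n}\to0$. The variable $G_n(h_n)$ is exactly normal, so (3) gives
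$$\sqrt{n\phi(h_n)}\,\big(\widetilde R_{h_n}(x)-R(x)-B(h_n)\big)\Rightarrow\mathcal N(0,\sigma^2).$$

## 4. Smoothing Parameter Selection

### 4.1. Arbitrary Selectors

The bounds (4) and (5) are uniform, so they hold at any random $\widehat h\in H_n$ or $\widehat k\in\mathcal K_n$. This includes the cross-validation and bootstrap rules of [4], provided that their search sets lie in these ranges. In the a.s. mode and under (H7), Theorem 3(a) gives
$$\limsup_{n\to\infty}\sqrt{\frac{\widehat k}{\log\log n}}\ \big|\widehat R_{\widehat k}(x)-R(x)-B(h_{n,\widehat k})\big|\le2\sigma\qquad\text{a.s.}$$
Equality holds when $\widehat k$ maximizes $|T_n(k)|$, so no smaller constant is valid for all selectors.

### 4.2. An Adaptive Rule

We remain in this setting and apply Lepski's method [21]. Suppose that a number $\bar\sigma>\sigma$ is known, and put $z_k=2\bar\sigma\sqrt{\log\log n/k}$. Let $\widehat k$ be the largest $k\in\mathcal K_n$ such that $|\widehat R_k(x)-\widehat R_{k'}(x)|\le4z_{k'}$ for all $k'\le k$ in $\mathcal K_n$.

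**Corollary 1.** *If, in addition, $\phi(h)\ge ch^d$ near $0$ for some $d>0$, then*
$$|\widehat R_{\widehat k}(x)-R(x)|=O\big((\log\log n/n)^{\beta/(2\beta+d)}\big)\qquad\text{a.s.}$$

**Proof of Corollary 1.** Let $k^*=\lfloor c'n^{2\beta/(2\beta+d)}(\log\log n)^{d/(2\beta+d)}\rfloor$. If $c'$ is small enough, then eventually $|B(h_{n,k})|\le z_k$ for all $k\le k^*$ in $\mathcal K_n$. Theorem 3(a) gives $|\widehat R_k(x)-R(x)|\le2z_k$ for these $k$. Hence $\widehat k\ge k^*$, and the error at $\widehat k$ is at most $6z_{k^*}$. □

The rule uses neither $\beta$ nor $d$.

## 5. Two Examples

In both examples, $x=0$ and $K=\mathbf 1_{[0,1)}$.

### 5.1. The Range of Bandwidths

**Proposition 1.** *Fix a mode, $p>2$ and $0<A<2/(p-2)$, with $A<1$ in the a.co. mode. There is an i.i.d. model satisfying (H1)–(H7) for all $a$ and $\beta$, with $B\equiv0$, in which $\widetilde R_{h_n}(x)-R(x)$ is not $O(\rho_n(h_n))$ when $n\phi(h_n)=\Theta_n^A$.*

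**Proof of Proposition 1.** Choose $p_1>p$ and $\theta\in(0,1/2)$ with $A(p_1(1/2+\theta)-1)\le1$. Let $X_i$ be uniform on $[0,1]$. Let $Y_i$ be independent of $X_i$, with $\mathbb P(Y_i^{-2}>t)=t^{-p_1}$ for $t\ge1$. Put
$$k=\Theta_n^A,\qquad T=k^{1/2+\theta},\qquad \Delta=k^{-1/2+\theta/2},\qquad \varepsilon_i'=K_i(h_n)(\varepsilon_i+\Delta Y_i^{-2}).$$
If $\sum_i\varepsilon_i'<0$, then $\widetilde R_{h_n}(x)<R(x)-\Delta$.

The variables $\varepsilon_i'\mathbf 1\{Y_i^{-2}\le T\}$ are bounded above by a constant. Their means are at most $Ch_n\Delta$ and their second moments are at most $Ch_n$. By the one-sided Bernstein inequality, their sum is at most $Ck\Delta=o(T)$, except with probability $\exp(-ck^\theta)$. For large $n$, each remaining nonzero $\varepsilon_i'$ is at most $-R(x)T/2$.

Let $E_n$ be the event that such a remaining term has its index in $(n/2,n]$. Then
$$\mathbb P(E_n)\ge c\min(1,kT^{-p_1})\ge c/\Theta_n.$$
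In the a.co. mode, these probabilities are not summable, while the Bernstein exceptions are. In the a.s. mode, the independent events $E_{2^j}$ occur infinitely often, while the exceptions along $n=2^j$ occur finitely often. Since $\Delta/\rho_n(h_n)\to\infty$, the claim follows. □

### 5.2. The Continuity of the Small Ball Function

We read (D4) of [4] as requiring $K$ to be Lipschitz and bounded below on its support. A kernel with that lower bound cannot be Lipschitz across the endpoint $1$.

**Proposition 2.** *There is a stationary quasi-associated sequence in $\mathbb R^3\times\{1,3\}$, with $\lambda_r=e^{-3r}$, for which (H2)–(H6) and (D1)–(D7) of [4] hold, but $\widetilde R_{h_n}(x)$ does not converge in probability to $R(x)$.*

**Proof of Proposition 2.** Take the following mutually independent objects:

- i.i.d. labels $t_i$ with $\mathbb P(t_i=t)=2^{-t}$ for $t\ge1$, and i.i.d. symmetric signs $e_i$;
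- for each $t\ge2$, the signs $\pi_i^t=\mathrm{sign}(Z^t_i+\dots+Z^t_{i+16^t-1})$, where the $Z_i^t$ are i.i.d. standard normal;
- a stationary Gaussian sequence $\Gamma_i\sim\mathcal N(0,I_2)$ with cross-covariance $e^{-3r}H$ at lag $r\ge1$, where $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. It exists because $2\sqrt2\sum_{r\ge1} e^{-3r}<1$.

With $d_t=8^{-t}\exp(-2\cdot16^t)$, set $Y_i=2+e_i$ and
$$X_i=(\Gamma_i,1)\ \text{ if }t_i=1,\qquad X_i=(0,0,2^{-t}+d_te_i\pi_i^t)\ \text{ if }t_i=t\ge2.$$
Given $(\Gamma,\pi)$, the observations are independent, and the conditional means of $Y_i$ and of the third coordinate of $X_i$ are constant. Hence $\lambda_r=e^{-3r}$.

We check quasi-association. Take bounded functions of disjoint groups of observations that are $1$-Lipschitz in each coordinate. Their covariance equals that of their conditional means $F$ and $G$ given $(\Gamma,\pi)$. These means are $\frac12$-Lipschitz in each coordinate of $\Gamma_i$ and $d_t$-Lipschitz in $\pi_i^t$.

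The signs $\pi_i^t$ are associated. For associated variables, the covariance of two Lipschitz functions is bounded in absolute value by the sum of the pairwise covariances, weighted by the partial Lipschitz constants ([22], Chapter 1). Thus
$$|\mathrm{Cov}(F,G\,|\,\Gamma)|\le\sum_{i,i'}\sum_td_t^2\,\mathbf 1\{|i-i'|<16^t\}\le\tfrac12\sum_{i,i'}e^{-3|i-i'|}.$$
Since $|\langle z,Hz'\rangle|\le2|z|_\infty|z'|_\infty$, the Gaussian interpolation formula gives the same bound for $|\mathrm{Cov}(\mathbb E[F|\Gamma],\mathbb E[G|\Gamma])|$. Adding the two bounds proves the quasi-association inequality for the first two, three or four coordinates. For the first coordinate alone, it follows directly from Gaussian interpolation.

The variables $X_i$ and $Y_i$ are independent, so $R_1$ and $R_2$ are constant and $R=6/5$. Also, $\phi(h)\asymp h$ near $0$, and (H6) holds with $b=1$ because the labels are independent. Take $h_n=2^{-t}$ for $8^t\le n<8^{t+1}$. Then $\phi(h_n)\asymp n^{-1/3}$, and all the stated conditions hold.

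Let $n=8^t$. Since $n=o(16^t)$, the event $\pi_1^t=\dots=\pi_n^t=1$ has probability tending to $1/2$. On this event, the ball contains the observations with $t_i>t$, and those with $t_i=t$ and $e_i=-1$. The proportion of responses equal to $1$ in the ball therefore tends to $2/3$ in conditional probability. The estimator then tends to $21/19\ne6/5$. □

## 6. Conclusions

Under (H1)–(H6), with sufficiently fast polynomial decay, the stochastic error of the RE-regression estimator is approximated by a linear functional of one Brownian sheet, uniformly over $H_n$. The law of this functional depends only on the marginal distribution of $(X_1,Y_1)$. Under (H7), the exact constants are therefore the same as for independent observations.

Some questions remain open. Our exponent $a_0$ is large, and we do not claim that it or $\delta$ is optimal. The endpoint $A=2/(p-2)$ is not treated, and all results concern one fixed point $x$.

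## Appendix A

Choose successively $\nu\in(1/A',\,p/2-1)$, $p'\in(2\nu+2,\,p)$, and $0<\omega\le\min(1/4,\nu/2)$ with $p'/2-1-(p'+1)\omega\ge\nu$. Set
$$\alpha=\frac{b(1-2/p)}8,\qquad \gamma=\frac{\min\{\omega,\alpha,b(1-p'/p)\}}{4(p+1)},\qquad a'=\frac{20}\gamma,\qquad c_1=\frac2\kappa+\frac3{p-2},$$
$$a_0=(1+2c_1)a',\qquad \delta=\frac15\min\Big\{\frac\alpha{14},\frac{A'\omega}{20},\frac{A-A'}3\Big\}.$$
Note that $\alpha(a'-2)\ge1$.

Throughout, $j$ is large. We write $\Theta=\Theta_N$, $L=L_N$ and
$$m=\lfloor5\delta\log_2j\rfloor,\qquad M=M_j=2^m,\qquad q=2^{\lfloor\gamma j\rfloor},\qquad \ell=q^2.$$
We cut $(0,N]$ into consecutive *blocks* $\mathcal B_l$ of length $\ell$. For a scale $u$, we put $k=Nu$, except in the proof of Lemma 3. There are at most $j$ scales, and
$$L\le C\log k,\qquad \sum_uk^{-\omega}\le C\Theta^{-A'\omega}\le CM^{-20}.\tag{A1}$$
The intervals $J$ in $\eta_i(J)$ always lie in $[0,\phi(h_0)/2)$. By (H5), $\mathbb E|\eta_i(J)|^r\le C|J|$ for $1\le r\le p$.

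We begin with four auxiliary results.

**Lemma A1.** *(i) Let $F$ and $G$ be bounded by $1$. Suppose that each depends on at most $N^2$ variables $\eta_i(J)$ and is $N$-Lipschitz in each of them. If their sets of times are at distance at least $q$, then $|\mathrm{Cov}(F,G)|\le CN^{-10}$.*

*(ii) Let $u,u'\le\phi(h_0)/2$, $J\subset[0,u)$ and $J'\subset[0,u')$. Then, allowing different functions $g$ in the two factors,*
$$\mathbb E|\eta_i(J)\eta_{i'}(J')|+\mathbb E|\eta_i(J)|\,\mathbb E|\eta_{i'}(J')|\le C\sqrt{uu'}\,(u\wedge u')^{2\alpha}\quad(i\ne i'),\tag{A2}$$
$$\sum_{i'\ne i}|\mathrm{Cov}(\eta_i(J),\eta_{i'}(J'))|\le C\sqrt{uu'}\,(u\wedge u')^{\alpha}.\tag{A3}$$
*For every finite set $I$,*
$$\mathrm{Var}\,S^g(I,J)\le C|I|\sqrt{u|J|}.\tag{A4}$$

**Proof of Lemma A1.** The event $\{U_i\in J\}$ has the form $\{D_i\in[h,h')\}$. Given $\tau\in(0,1]$, let $\psi$ be the trapezoid below $\mathbf 1_{[h,h')}$ with slopes $\pm\tau^{-2/\kappa}$, and let $T=\tau^{-2/(p-2)}$. The function
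$$f(z,y)=g(y\vee T^{-1/2})\,\psi(\|z-x\|)$$
is bounded, with Lipschitz constant at most $C(T\tau^{-2/\kappa}+T^{3/2})\le C\tau^{-c_1}$. By (H1) and (H5),
$$\mathbb E|\eta_i(J)-f(X_i,Y_i)|^2\le C\tau^2+CT^{2-p}\le C\tau^2.$$

Replace each variable in $F$ and $G$ by this approximation and apply (2). This gives
$$|\mathrm{Cov}(F,G)|\le CN^3\tau+CN^{10}\tau^{-2c_1}q^{-a}.$$
The choice $\tau=q^{-a'}\le CN^{-20}$ proves (i). For two single variables at lag $r$, the choice $\tau=r^{-a'}$ similarly bounds the covariance by $Cr^{-a'}$.

Suppose that $u\le u'$. By (H6),
$$\mathbb P(U_i<u,U_{i'}<u')\le\min(u,Cu'^{\,1+b})\le C\sqrt{uu'}\,u^{b/4},$$
where we take the geometric mean with weight $1/(2+2b)$ on the second term. Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$ bounds the first term of (A2). The second term is at most $Cuu'$.

For (A3), we split the lags as in Masry [23]. We use (A2) for $r\le u^{-\alpha}$. The remaining lags contribute at most $Cu^{\alpha(a'-1)}\le Cu^{1+\alpha}$.

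Finally, when $J'=J$, each covariance is also at most $C|J|$. At lag $r\ge1$, it is therefore at most $C|J|^{1/2}\min(u^{1/2+\alpha},r^{-a'/2})$. The same splitting gives (A4). □

**Lemma A2.** *For a scale $u$, let $Q_l=k^{-1/2}\sum_{i\in\mathcal B_l}|\eta_i([0,u))|$. Then*
$$\sum_l\mathbb E\big[(1+Q_l^2)\mathbf 1\{Q_l>k^{-\omega}\}\big]\le Ck^{-\nu}.$$

**Proof of Lemma A2.** Put $Q=k^{1/2}Q_l$, so that $\mathbb EQ^r\le C\ell^ru$ for $1\le r\le p$. We claim that $\mathbb EQ^{p'}\le C\ell uk^\omega$.

If $u\ge N^{-1/2}$, this follows from $\ell^{p'-1}\le N^{\omega/2}\le k^\omega$. Suppose that $u<N^{-1/2}$. The block contains two or more times with $U_i<u$ with probability at most $C\ell^2u^{1+b}$. Outside this event, $Q$ has at most one nonzero term. By Hölder's inequality and the choice of $\gamma$,
$$\mathbb EQ^{p'}\le C\ell u+C\ell^{p+2}u^{1+b(1-p'/p)}\le C\ell u.$$

The integrand in the lemma is at most $2(k^\omega Q_l)^{p'}$. The sum is thus at most $Ck^{1+(p'+1)\omega-p'/2}\le Ck^{-\nu}$. □

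Let $\Omega_j$ be the event that $Q_l\le k^{-\omega}$ for all blocks, scales and functions $g$. Its complement is negligible because $A'\nu>1$. For a set $I\subset(0,N]$ and $J\subset[0,u)$, define
$$\chi_l^0=k^{-1/2}\sum_{i\in I\cap\mathcal B_l}\eta_i(J),\qquad \chi_l=(\chi_l^0\wedge k^{-\omega})\vee(-k^{-\omega}).\tag{A5}$$
On $\Omega_j$, we have $\chi_l=\chi_l^0$. Clipping is a contraction, so $\mathrm{Var}\,\chi_l\le\mathrm{Var}\,\chi_l^0$. By Lemma A2,
$$\sum_l\big(\mathbb E|\chi_l-\chi_l^0|+\mathbb E|\chi_l-\chi_l^0|^2\big)\le Ck^{-\nu}.\tag{A6}$$

The next lemma is the decoupling step.

**Lemma A3.** *Let $P$ be a random vector, and let $V_1,\dots,V_t$ be random vectors in $\mathbb R^d$ with $|V_{l,c}|\le w_c$, where $w_c>0$ and $\sum_cw_c\le1$. Suppose that*
$$|\mathrm{Cov}(F(P,V_1,\dots,V_{l-1}),G(V_l))|\le\theta$$
*for every $l$ and all $F,G$ that are bounded by $1$ and $1$-Lipschitz in each coordinate. Let $V_l^*$ have the law of $V_l$, and let $Z,Z'$ be standard normal vectors, all independent of each other and of the original variables. Then the total variation distance between the laws of*
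$$\Big(P+Z',\ \sum_lV_l+Z\Big)\quad\text{and}\quad\Big(P+Z',\ \sum_lV_l^*+Z\Big)$$
*is at most $Ct\theta/\min_cw_c$, where $C$ is universal.*

**Proof of Lemma A3.** Let $f$ be measurable with $|f|\le1$, and put
$$\Phi_l(y,z)=\mathbb Ef\Big(y+Z',\,z+\sum_{i>l}V_i^*+Z\Big).$$
Derivatives of the normal density are Hermite polynomials times that density. By the Cauchy–Schwarz inequality, every partial derivative of $\Phi_l$ of order $r$ is therefore bounded by $\sqrt{r!}$. In particular, the Taylor series in $z$ converges to $\Phi_l$ uniformly for increments of $\ell^1$ norm at most $1$.

Replace $V_t,V_{t-1},\dots,V_1$ in turn by their copies. Up to sign, the replacement of $V_l$ changes the expectation of $f$ by
$$\sum_{\mathbf r\ne0}\frac1{\mathbf r!}\,\mathrm{Cov}\Big(\partial_z^{\mathbf r}\Phi_l\Big(P,\sum_{i<l}V_i\Big),\,V_l^{\mathbf r}\Big),$$
where $\mathbf r$ runs over multi-indices. Let $r=|\mathbf r|$. The first function and its partial Lipschitz constants are bounded by $\sqrt{(r+1)!}$. For the monomial, extended outside the box $\prod_c[-w_c,w_c]$ by clipping, the corresponding bound is $rw^{\mathbf r}/\min_cw_c$.

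The multinomial formula gives $\sum_{|\mathbf r|=r}w^{\mathbf r}/\mathbf r!\le1/r!$. Each replacement thus costs at most
$$\frac{\theta}{\min_cw_c}\sum_{r\ge1}\frac{r\sqrt{(r+1)!}}{r!},$$
and this series converges. □

**Lemma A4.** *For a scale $u$, a set $I\subset(0,N]$, an interval $J\subset[0,u)$ and $z\ge1$,*
$$\mathbb P\Big(\Omega_j\cap\Big\{\frac{|S^g(I,J)|}{\sqrt k}>C\Big(\frac{|I|}N\Big)^{1/2}\Big(\frac{|J|}u\Big)^{1/4}\sqrt z+Ck^{-\omega}z\Big\}\Big)\le Ce^{-z}+CN^{-9}.$$

**Proof of Lemma A4.** Treat the odd and even blocks separately. Apply Lemma A3 to $V_l=k^\omega\chi_l$, with $d=1$, $w_1=1$ and $P$ constant. Lemma A1(i) allows $\theta=CN^{-10}$. Hence, at a cost $CN^{-9}$, we may take the $\chi_l$ to be independent in $\sum_l(\chi_l-\mathbb E\chi_l)+k^{-\omega}Z$.

By (A4), the sum of their variances is at most $C(|I|/N)(|J|/u)^{1/2}$. Bernstein's inequality and the bound $\mathbb P(|Z|>\sqrt{2z})\le2e^{-z}$ give the stated estimate for the centered clipped sum. On $\Omega_j$, removing the clipping changes only the centering, and by (A6) the change is at most $Ck^{-\nu}\le Ck^{-\omega}$. □

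**Proof of Lemma 1.** A dyadic subrectangle of $(0,N]\times[0,u)$ has *type* $(r,r')$ if its sides are $N2^{-r}$ and $u2^{-r'}$. Let $r_0=\log_2k$. Apply Lemma A4, with $z=6L+r+r'$, to all such rectangles with $r,r'\le r_0$. Over all scales, the probability of a failure on $\Omega_j$ is at most $Cj(\Theta^{-6}+N^{-7})$, which is negligible.

Given $I\times J$, take its largest subrectangle with corners on the grid of depth $r_0$. This subrectangle is a disjoint union of dyadic rectangles, at most four of each type, and all of them satisfy $\max(r,r')\ge\log_2(1/\vartheta)$. By (A1), its contribution is at most
$$C\sqrt k\Big(\sum_{\max(r,r')\ge\log_2(1/\vartheta)}2^{-r/2-r'/4}\sqrt{L+r+r'}+k^{-\omega}(\log k)^3\Big)\le C\sqrt k\big(\vartheta^{1/5}\sqrt L+k^{-\omega/2}\big).$$

The rest of $I\times J$ is covered by at most four strips of type $(r_0,0)$ or $(0,r_0)$. Each strip has area $1$, so it contributes at most $|S^{|g|}(\text{strip})|+C\le Ck^{1/2-\omega/2}$. Since $k^{-\omega/2}\le Cj^{-\delta}$, this proves (i).

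For (ii), use the dyadic subrectangles of $(0,N]\times[0,C_0u]$ of all depths. The normal tail bound replaces Lemma A4 and has no linear term in $z$. There is no remainder because $W$ is continuous. □

**Proof of Lemma 2.** Here $g(Y_i)=\varepsilon_i$. The construction starts at a large level $j_0$. Couplings with a common marginal are joined through regular conditional distributions ([18], Lemma A1).

*Step 1: cells.* A *cell* of level $j$ is a rectangle $c=I_c\times J_c$. Here $I_c$ is one of $M$ equal parts of $(N/2,N]$, and $J_c$ is one of $M$ equal parts of $[u_c/2,u_c)$ for a scale $u_c$. Put $k_c=Nu_c$. There are at most $j^2$ cells, and (A1) gives $\sum_ck_c^{-\omega}\le M^{-17}$.

Each $I_c$ is a union of blocks. Delete the first $q$ times of each block, and call the remaining set $I_c'$. Let $\chi_{l,c}^0$ and $\chi_{l,c}$ be the variables (A5) for $(I_c',J_c,u_c)$. For the blocks in $(N/2,N]$, put
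$$\boldsymbol\chi_l=(\chi_{l,c})_c,\qquad \mathbf V_j=\sum_l(\boldsymbol\chi_l-\mathbb E\boldsymbol\chi_l).$$
Apply Lemma A4 to $I_c\setminus I_c'$ with $z=6L$, and use (A6). Outside negligible events, all cells satisfy
$$|k_c^{-1/2}S(I_c,J_c)-\mathbf V_{j,c}|\le C\big(\sqrt{L/q}+k_c^{-\omega}\log k_c\big)\le CM^{-6}.\tag{A7}$$

*Step 2: independence.* Let $\widetilde{\mathbf V}_j=\mathbf V_j+M^{-6}Z_j$, where the $Z_j$ are standard normal vectors independent of each other and of the data. Apply Lemma A3 with
$$V_l=M^6\boldsymbol\chi_l,\qquad w_c=M^6k_c^{-\omega}\ge1/N,\qquad P=(M_i^6\mathbf V_i)_{j_0\le i<j}.$$
The deleted times separate each block from all earlier blocks and levels. Lemma A1(i) therefore allows $\theta=CN^{-10}$, and the total variation bound is $CN^{-8}$.

A maximal coupling, conditionally on $(\widetilde{\mathbf V}_i)_{i<j}$, now gives a vector $\widetilde{\mathbf V}_j^*$ that is independent of $(\widetilde{\mathbf V}_i)_{i<j}$ and satisfies
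$$\mathbb P(\widetilde{\mathbf V}_j^*\ne\widetilde{\mathbf V}_j)\le CN^{-8}.$$
It has the law of $\sum_l(\boldsymbol\chi_l^*-\mathbb E\boldsymbol\chi_l)+M^{-6}Z$, where the $\boldsymbol\chi_l^*$ are independent copies of the $\boldsymbol\chi_l$. Outside negligible events, all coordinates of the added noises are at most $CM^{-6}\sqrt L$ in absolute value.

*Step 3: separation of the smallest scales.* Call a cell *low* if $k_c<j^{10/\omega}$, and *high* otherwise. There are at most $CM^2\log j\le M^3$ low cells. In the a.co. mode there are none. When there are none, set $\boldsymbol\chi_l^\circ=\boldsymbol\chi_l^*$ and go to Step 4.

Otherwise, let $u_*$ be the largest low scale. Let $E_l$ be the indicator that the shortened block $l$ contains a time with $U_i<u_*$. The low coordinates of $\boldsymbol\chi_l$ vanish when $E_l=0$.

Take two independent copies $(\boldsymbol\chi_l^*,E_l^*)$ and $(\boldsymbol\chi_l^{**},E_l^{**})$ of $(\boldsymbol\chi_l,E_l)$, independently for each $l$. Define $\boldsymbol\chi_l^\circ$ as follows. Its low part is that of $\boldsymbol\chi_l^*$. Its high part is that of $\boldsymbol\chi_l^*$ if $E_l^*=E_l^{**}=0$, and that of $\boldsymbol\chi_l^{**}$ otherwise.

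On the event $E_l^*=E_l^{**}=0$, the two copies are exchangeable and both low parts vanish. Hence $\boldsymbol\chi_l^\circ$ has the same law as the low part of $\boldsymbol\chi_l^*$ joined to the high part of $\boldsymbol\chi_l^{**}$. Its two parts are thus independent, with their original laws.

For a high cell, $J_c$ is disjoint from $[0,u_*)$. Only distinct times then contribute to $\mathbb E[|\chi_{l,c}|E_l]$, and (A2) gives
$$\mathbb E|\chi_{l,c}^\circ-\chi_{l,c}^*|\le2\mathbb E[|\chi_{l,c}|E_l]+2\mathbb E|\chi_{l,c}|\,\mathbb EE_l\le C\ell^2N^{-1/2}u_*^{1/2+2\alpha}.$$
The sum over blocks and cells is at most $Cj^2\ell\sqrt{Nu_*}\,u_*^{2\alpha}\le N^{-\alpha/2}$, because $\ell\le N^\alpha$ and $Nu_*<j^{10/\omega}$. By Markov's inequality, $\sum_l\boldsymbol\chi_l^\circ$ and $\sum_l\boldsymbol\chi_l^*$ differ by at most $M^{-6}$, outside events that are negligible in the a.s. mode.

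*Step 4: Gaussian coupling.* We use Zaitsev's theorem [16] in the form stated in [17], inequality (1.1). A sum of independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $B_0$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds a given $t>0$ with probability at most
$$C_1d^2\exp\big(-C_2t/(d^2B_0)\big).$$
The constants $C_1,C_2>0$ are universal.

Apply this independently to the two parts of $\sum_l(\boldsymbol\chi_l^\circ-\mathbb E\boldsymbol\chi_l)$, with $t=M^{-6}\ge1/j$.

- For the low part, $d\le M^3$ and $B_0=2M^{-17}$. The failure probability is at most $CM^6e^{-cM^5}$, which is negligible in the a.s. mode.
- For the high part, $d\le j^2$ and $B_0=2j^{-9}$. The failure probability is at most $Cj^4e^{-cj^4}$, which is negligible in both modes.

The resulting normal vector has covariance $\Sigma_{cc'}=\sum_l\mathrm{Cov}(\chi_{l,c},\chi_{l,c'})$ within each group, and $\Sigma_{cc'}=0$ between the groups.

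*Step 5: identification of the covariance.* For $J=[w,w')$, write $v(J)=[v(w),v(w'))$. Let $\Sigma^0$ be the diagonal matrix with entries $|I_c|\,|v(J_c)|/k_c$.

By (A4), $\sum_l\mathrm{Var}\,\chi_{l,c}^0\le C$. By (A6) and the Cauchy–Schwarz inequality, removing the clipping changes an entry within a group by at most $C(k_c^{-\omega}+k_{c'}^{-\omega})$. Along a row, these changes sum to at most $CM^{-14}$ in the low group and $Cj^{-8}$ in the high group.

Distinct cells are disjoint. Hence, by (A2) and (A3), an unclipped entry differs from $(1-1/q)\Sigma^0_{cc'}$ by at most $C(u_c\wedge u_{c'})^\alpha$. Along a row, these differences sum to at most
$$CM^2\sum_uu^\alpha\le CM^2j^{-\alpha}\le CM^{-12}.$$
The matrix $\Sigma-\Sigma^0$ is symmetric, so its operator norm is at most $CM^{-12}$. The square root inequality for positive semidefinite matrices ([24], Theorem X.1.1) gives
$$\|\Sigma^{1/2}-(\Sigma^0)^{1/2}\|\le\|\Sigma-\Sigma^0\|^{1/2}\le CM^{-6}.$$
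Apply the two square roots to the same standard normal vector. Outside negligible events, the results differ by at most $CM^{-6}\sqrt L$ in every coordinate.

*Step 6: construction of the sheet.* Steps 3–5 couple $\widetilde{\mathbf V}_j^*$ with a vector $\mathbf G_j\sim\mathcal N(0,\Sigma^0)$. Generate $\widetilde{\mathbf V}_j^*$ from $(\widetilde{\mathbf V}_i)_{i\le j}$ and a fresh uniform variable. Then generate $\mathbf G_j$ from $\widetilde{\mathbf V}_j^*$ and another fresh uniform variable. The earlier $\mathbf G_i$ depend only on $(\widetilde{\mathbf V}_i)_{i<j}$ and the earlier uniform variables. The $\mathbf G_j$ are therefore independent.

Over all levels, the rectangles $I_c\times v(J_c)$ are disjoint. The family $(\sqrt{k_c}\,\mathbf G_{j,c})$ thus has the law of the increments of a standard sheet on these rectangles. We extend it to a sheet $W$ by conditional sampling. By (A7) and Steps 2–5, outside negligible events, all cells of level $j$ satisfy
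$$|S(I_c,J_c)-W(I_c\times v(J_c))|\le CM^{-6}\sqrt{k_cL}.\tag{A8}$$

*Step 7: arbitrary rectangles.* Fix a scale with $k\ge\Theta^A/4$, and let $t\le N$ and $w\le u$. Round $t$ and $w$ down to multiples $t_0$ of $N/M$ and $w_0$ of $u/M$. Then $(0,t]\times[0,w)$ is the disjoint union of the possibly empty core $(N/M,t_0]\times[u/M,w_0)$ and at most four rectangles with a relative side at most $1/M$. By Lemma 1 and the Lipschitz property of $v$, these four rectangles contribute at most $Cj^{-\delta}\sqrt{kL}$ to each process.

The core meets the levels $j-m<i\le j$ and the intervals $[u'/2,u')$ with dyadic $u'\in[2u/M,u]$. Each such $u'$ is a scale of level $i$, because
$$u'\le8/i,\qquad 2^iu'\ge k/M^2\ge\Theta^{A'}.$$
Also, $M/2\le M_i\le M$, so the sides of the cells divide $N/M$ and $u/M$. The core is therefore a disjoint union of at most $m^2M^2\le M^4$ cells. By (A8), it contributes at most $CM^{-2}\sqrt{kL}$ to the difference.

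Finally, $m=\Theta^{o(1)}$ and $\Theta_{N/M}=\Theta^{1-o(1)}$. The union of the exceptional events of these $m$ levels is thus negligible. □

**Proof of Lemma 3.** Fix a large power of two $M_0$. The constants $C$ below do not depend on $M_0$.

*Upper bounds.* Let $n\in(N/2,N]$ and $k/n\in(u/2,u]$, where $u$ is a scale. Round $n$ and $k/n$ up to multiples of $N/M_0$ and $u/M_0$. By Lemma 1(ii), this eventually changes $\Xi$ by at most $CM_0^{-1/5}\sqrt{L_n}$.

In case (a), the number of rounded points at level $j$ is at most
$$CM_0^2\big(1+\log(k_N^+/k_N^-)\big)=j^{c_*+o(1)}.$$
The probability that $|\Xi|>\theta\sqrt{2L_N}$ at one of them is at most $j^{c_*-\theta^2+o(1)}$. This is summable in $j$ when $\theta^2>1+c_*$.

In case (b), there are at most $M_0^2j$ rounded points. The corresponding probability is at most $CM_0^2jN^{-\theta^2}$, which is summable in $n$ when $\theta>1$. Letting $M_0\to\infty$ gives both upper bounds.

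*Lower bounds.* In case (b), a single $k$ suffices, since for $0<\theta<1$,
$$\mathbb P\big(|\Xi(n,k/n)|>\theta\sqrt{2\log n}\big)=n^{-\theta^2+o(1)}.$$

In case (a), take $t=M_0^i$ and $w=k_t^-M_0^l/t$, for the integers $l\ge0$ with $k_t^-M_0^l\le k_t^+$. There are $i^{c_*+o(1)}$ such points for each $i$. Define
$$\Xi'(t,w)=(\mu_2tw)^{-1/2}\int W_0\Big((t/M_0,t]\times\big[w/M_0,\ w(\zeta(\tau)\vee M_0^{-1})\big)\Big)\mu(d\tau).$$
These centered normal variables depend on disjoint rectangles, so they are independent. They have a common variance $\varsigma^2$, which tends to $1$ as $M_0\to\infty$. By Lemma 1(ii), eventually $|\Xi-\Xi'|\le CM_0^{-1/5}\sqrt{L_t}$ at all these points.

The probabilities of the events $\{\Xi'>\theta\sqrt{2L_t}\}$ sum to $\sum_ii^{c_*-\theta^2/\varsigma^2+o(1)}$. This series diverges when $\theta^2<(1+c_*)\varsigma^2$. By the second Borel–Cantelli lemma, such events occur for infinitely many $i$. Letting $M_0\to\infty$ completes the proof. □
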